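# Greedy Ensemble Selection Is Nearly Sample-Optimal in Polynomial Time: A Cubic Gap under a Planted Agreement Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sampled tasks does an efficient algorithm need to choose a good ensemble of $k$ out of $m$ models? If the best ensemble solves at least half of the tasks, exhaustive search attains 99% of its coverage from $O(k\log m)$ tasks. The standard analysis of greedy selection needs $O(k\log m\cdot\min\{\varepsilon^{-2},k^2\})$ tasks for the much weaker ratio $1-1/e-\varepsilon$. We show that this cost is essentially unavoidable in polynomial time, assuming the hardness of a planted agreement problem that we introduce. For every $\gamma>0$, small $\varepsilon\ge0$, large powers of two $k$, and infinitely many $m$, an efficient algorithm needs $\Omega_\gamma(k\log m\cdot\min\{\varepsilon^{-2},k^{2-\gamma}\})$ tasks, even when some ensemble solves every task. Under this hypothesis, the classical $1-1/e$ guarantee therefore costs $k^{3-o(1)}\log m$ tasks in polynomial time, against $O(k\log m)$ with unlimited computation. Two further results avoid the new hypothesis. The same lower bound holds unconditionally for tests that sum statistics of boundedly many models. Under the Strongish Planted Clique Hypothesis, every efficient algorithm needs $\Omega(k^2\log m/\log k)$ tasks to reach $1-1/e$, for the same range of $k$ and infinitely many $m$.

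## 1 Introduction

A team that can afford to run five code generators on each ticket wants five that fail on different tickets. To find them, it runs a pool of candidates on sampled tickets and solves a maximum-coverage problem on the results. Both steps are costly, and the costs may interact: an algorithm that cannot search over all ensembles might need a larger benchmark than one that can.

Anonymous (2027) determines the asymptotic number of tasks needed to identify the best ensemble. That paper also shows that greedy selection can spend far more tasks on its intermediate decisions, and that exact identification is computationally hard. It leaves open which statistical rates are achievable in polynomial time. Ratios above $1-1/e$ are NP-hard regardless of the amount of data, so the question concerns the ratios that efficient algorithms can reach: *is the extra data consumed by greedy selection a defect of that algorithm, or the price of computational efficiency?*

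**Our contributions.** We show that, under a planted hardness hypothesis, it is the price of efficiency. Our main result (Theorem 5.1) matches the greedy upper bound up to a constant factor for small $\varepsilon\ge k^{-1+\gamma/2}$, and up to $O_\gamma(k^\gamma)$ for all smaller $\varepsilon$, including zero. The table summarizes the bounds.

| Procedure | Tasks for ratio $1-1/e-\varepsilon$ | Assumption |
|---|---|---|
| Exhaustive search | $O(k\log m)$ | $\mathrm{OPT}_k\ge1/2$ |
| Greedy | $O(k\log m\cdot\min\{\varepsilon^{-2},k^2\})$ | $\mathrm{OPT}_k\ge1/2$ |
| Any efficient selector | $\Omega_\gamma(k\log m\cdot\min\{\varepsilon^{-2},k^{2-\gamma}\})$ | Hypothesis 1 (new) |
| Bounded-degree tests | $\Omega_\gamma(k\log m\cdot\min\{\varepsilon^{-2},k^{2-\gamma}\})$ | None |
| Any efficient selector | $\Omega(k\log m\cdot\min\{\varepsilon^{-1},k/\log k\})$ | Strongish Planted Clique |

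The upper bounds are standard. The lower bounds hold for small $\varepsilon$, large powers of two $k$, and infinitely many $m$.

Two constructions are needed to reach the cubic bound. The first is a family of coverage instances whose optimum is either $1$ or at most $1-1/e+O(\log k/k)$ (Section 3). The second lowers coverage by a further $\eta$ in a place that no single model reveals, while its models share only $O(\eta^{-1/d})$ bits, for any fixed $d$ (Section 4). Section 5 combines them and derives a regret lower bound for online selection. Section 6 gives the two results that avoid the new hypothesis.

**Related work.**

*Coverage from samples.* Greedy attains the ratio $1-(1-1/k)^k$ (Nemhauser et al., 1978). Its $O(k\log m/\varepsilon^2)$ sample bound appears in ensemble selection (Neoh et al., 2026), and similar bounds underlie influence maximization (Borgs et al., 2014). Kehne (2026) proves a matching information-theoretic lower bound for additive approximation of the optimum itself. No bound of that kind can hold at ratio $1-1/e$, where exhaustive search needs only $O(k\log m)$ tasks. Balkanski et al. (2017) study a different model, in which one samples sets together with their values.

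*Hardness of approximation.* Feige (1998) proves that any constant ratio above $1-1/e$ is NP-hard, and Manurangsi (2020) gives tight running-time bounds for small $k$. These results concern fully specified instances. Our tournament is a multilevel version of Feige's partition systems, with a quantitative second-order term.

*Statistical-computational gaps.* Such gaps have been derived from average-case assumptions (Berthet & Rigollet, 2013; Daniely et al., 2013; Brennan & Bresler, 2020) and from worst-case assumptions on NP (Blanc et al., 2025). Our hypothesis is related to planted sparse structures in random hypergraphs (Applebaum et al., 2010; Bogdanov et al., 2023; Dhawan et al., 2023). We know of no reduction to it from those problems.

## 2 Preliminaries

**Ensembles.** A task is a success vector $X\in\{0,1\}^m$ drawn from an unknown distribution $P$. The coverage of $S\subseteq[m]$ is $v(S):=\Pr[\exists c\in S:X_c=1]$, and $\mathrm{OPT}_k:=\max_{|S|=k}v(S)$. Logarithms are natural unless a base is shown.

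**Selectors.** A *selector* receives $m$, $k$, a rational $\varepsilon\ge0$, and independent full success vectors. Whenever $\mathrm{OPT}_k\ge1/2$, it must return a size-$k$ ensemble with $v(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}_k$ with probability at least $3/4$. Let $n(m,k,\varepsilon)$ be the largest number of tasks it draws. It is *efficient* if its running time is a fixed polynomial in $m$ and the number of tasks drawn, up to a factor depending on $k$ and $\varepsilon$.

**Proposition 2.1.** *Suppose $\mathrm{OPT}_k\ge1/2$. With probability at least $3/4$, maximizing empirical coverage on $O(k\log m)$ tasks attains ratio $0.99$. With the same probability, empirical greedy on $O(k\log m\cdot\min\{\varepsilon^{-2},k^2\})$ tasks attains ratio $1-1/e-\varepsilon$.*

**Planted agreement.** Fix $k$ *slots* and lengths $w_2,\dots,w_k\ge0$. A *record* of slot $u$ contains one $w_{|T|}$-bit string for every $T\subseteq[k]$ with $u\in T$ and $|T|\ge2$. The *null input* consists of $L$ independent uniform records for each slot. For the *planted input*, draw a uniform string $\sigma_T$ for every $T$, and replace a uniformly chosen record of each slot $u$ by $(\sigma_T)_{T\ni u}$. Any two planted records share
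$$\omega:=\sum_{r\ge2}\binom{k-2}{r-2}w_r$$
bits. If $\omega\le(\log_2L)/t$, then any $j\le t$ slots of the null input have at least $L^{j/2}$ consistent tuples in expectation. Agreement among a few records is therefore uninformative.

An algorithm *distinguishes* two input distributions if, for all large sizes, it accepts the planted one with probability at least $2/3$ and the null one with probability at most $1/3$.

**Hypothesis 1 (Planted Agreement).** *For every $c$ there is $t$ such that the following holds. For every fixed $k$ and all efficiently computable lengths $w_r(L)$ with $\omega\le(\log_2L)/t$, no randomized $O(L^c)$-time algorithm distinguishes the planted input from the null input.*

This hypothesis is new. It is the analogue, for equality constraints, of the hardness of finding a planted $k$-clique at edge density $L^{-1/t}$. Lemma E.1 proves its low-degree version. We also use the following hypothesis of Manurangsi et al. (2021). They exclude time $N^{o(\log N)}$, and we use the form with an explicit constant in the exponent.

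**Hypothesis 2 (Strongish Planted Clique).** *There are $\delta\in(0,1/2)$ and $a>0$ such that no randomized $N^{a\log N}$-time algorithm distinguishes $G(N,1/2)$ with a planted $\lceil N^\delta\rceil$-clique from $G(N,1/2)$.*

**Two tools.** Our reductions use the following elementary facts. We let reductions sample exactly from explicit distributions, since rounding costs only $o(1)$ in total variation.

**Lemma 2.1.** *Place one sample from $Q'$ at a uniformly random position among $M-1$ independent samples from $Q$. The result is within $\frac12\sqrt{\chi^2(Q'\|Q)/M}$ of $Q^M$ in total variation.*

**Lemma 2.2.** *Fix $k$ and $\zeta>0$ with $\zeta\ge\varepsilon$. Suppose a reduction outputs $2n_*$ success vectors, where $n_*\to\infty$, whose law is within $o(1)$ of independent draws from a random distribution $P$. Suppose that, with probability $1-o(1)$, $\mathrm{OPT}_k=1$ on planted inputs and $\mathrm{OPT}_k\le1-1/e-2\zeta$ on null inputs. Then a selector that uses at most $n_*$ tasks yields a distinguisher.*

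Appendix A proves the three statements of this section.

## 3 Coverage instances that are tight to second order

Greedy exceeds $1-1/e$ by order $1/k$. A cubic lower bound therefore requires hard instances whose optimum is controlled to nearly that precision.

Let $k$ and $\Lambda$ be powers of two with $16\le\Lambda\le k/2$, and put $s:=k/\Lambda$. An *agreement system* has a finite set of *blocks*. Each block has a *scope*, which is a set of $s$ slots, and every such set is the scope of the same positive number of blocks. Each slot $u$ has a list of *labels*. A label of $u$ assigns a value to every block whose scope contains $u$.

A choice of one label per slot is *consistent* if no block receives two different values. Within a set of labels, a block's value is *popular* if labels from at least $\Lambda$ different slots assign that value to that block. The system is *sparse* if every nonempty set of at most $k$ labels contains a label with fewer than three quarters of its values popular.

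**The tournament.** Let $R=2^d\le k/2$. Assign the slots uniformly at random to the leaves of a complete binary tree, and identify each node $g$ with the slots below it. A node of height $d$, read as an ordered $R$-tuple, is a *heat*. The *class* of a label at an ancestor $g$ is its tuple of values on the blocks whose scope contains all of $g$. The class at $g$ determines the class at every higher ancestor.

For each node of height greater than $d$ and each class at that node, an independent fair coin selects one child. A label is *called* if, at each such ancestor, the coin of its class selects the child containing its slot. Given the tree, each label is called with probability $R/k$. Among $k$ consistent labels, those of exactly one heat are called.

In a sparse system, by contrast, labels behave almost as if they were called independently.

**Proposition 3.1.** *Consider a sparse system and $\eta\in[0,1]$. Suppose each model carries a label, and succeeds exactly when its label is called and the model is* active. *Suppose the vector of activity indicators is independent of the coins given the tree, and each model is active with probability at most $(1-\eta/2)/R$. Then*
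$$\mathrm{OPT}_k\le1-\frac1e-\frac\eta6+\frac{3\Lambda^2R^2\log_2k}{k}.$$

*Proof sketch.* Two models that meet in the same class at height $h$ gain $O(R^22^{-h}/k)$ coverage over independent models. Sparsity limits the expected number of disjoint such meetings to $O(\Lambda^22^h)$. Every level thus contributes $O(\Lambda^2R^2/k)$. See Appendix B for the full proof.

## 4 Hiding a coverage deficit

It remains to lower null coverage by $\eta$ without affecting the planted ensemble. Independent failures at rate $\eta$, with the planted models exempt, expose those models after about $k\log m/\eta$ tasks. To reach $\eta^{-2}$, we put the deficit at a point that no single model can locate.

Fix $d\ge1$ and an odd $q\ge3$. Let $Z:=[q]^d$, $\eta:=q^{-d}$, and $R:=2^d$. A *secret* $\theta$ consists of a uniform *hole* $x\in Z$ and, independently for each $j\le d$, a uniform set $S_j\subseteq[q]\setminus\{x_j\}$ of size $(q-1)/2$. Put $S_j^0:=S_j$ and $S_j^1:=S_j\cup\{x_j\}$.

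The *key* of *role* $b\in\{0,1\}^d$ is $(S_1^{b_1},\dots,S_d^{b_d})$. Its law $Q_b$ is uniform on tuples of sets of the prescribed sizes. In role $b$, a key $(K_1,\dots,K_d)$ *accepts* $z\in Z$ if
$$\mathbf 1\{z_{j+1}\in K_{j+1}\}=b_j\quad(1\le j<d),\qquad \mathbf 1\{z_1\in K_1\}=1-b_d.$$

These keys are the queries of the cube scheme for private information retrieval (Chor et al., 1998), viewed as a distributed point function (Gilboa & Ishai, 2014). That scheme combines answers modulo two, whereas coverage requires a partition. The cyclic acceptance rule supplies one. It is a pseudo unique sink orientation in the sense of Bosshard & Gärtner (2017).

**Lemma 4.1.** *Among the $R$ keys of a secret, exactly one accepts each $z\ne x$, and none accepts $x$. Every key of role $b$ accepts the same fraction $\mu_b$ of $Z$, and $\sum_b\mu_b=1-\eta$.*

Tasks will avoid the hole. The next lemma shows that doing so reveals little about any one key.

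**Lemma 4.2.** *Let $W$ be a list of $J\sim\mathrm{Poisson}(q^d)$ independent uniform points of $Z\setminus\{x\}$. Draw a* table *of $4^{dq}$ independent secrets from the conditional law of $\theta$ given $W$. If $\widehat Q_b$ is the empirical law of their role-$b$ keys, then $\mathbb E\,\chi^2(\widehat Q_b\|Q_b)\le6R\eta$.*

*Proof sketch.* The acceptance rule is a fixed-point equation around a cycle with one negation. It has a unique solution unless $z=x$. A single key confines the hole only to a box containing a $1/R$ fraction of $Z$, and $W$ samples all such boxes almost evenly. See Appendix C for the full proofs.

Thus $1/\eta$ tasks reveal $O(\eta)$ information about a key, which is $O(\eta^2)$ per task. The table is indexed by only $2dq$ bits. Taking $d$ large keeps this shared description short enough to allow $\eta$ close to $1/k$.

## 5 The sample complexity of polynomial-time selection

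We now state the main result.

**Theorem 5.1.** *Assume Hypothesis 1. For every $\gamma\in(0,1)$ there are $c_\gamma,\varepsilon_\gamma>0$ with the following property. For every efficient selector, every sufficiently large power of two $k$, and every rational $\varepsilon\in[0,\varepsilon_\gamma]$,*
$$n(m,k,\varepsilon)\ge c_\gamma\,k\log m\cdot\min\{\varepsilon^{-2},k^{2-\gamma}\}$$
*for infinitely many $m$. This remains true if the selector need only succeed when $\mathrm{OPT}_k=1$.*

*Proof sketch.* Each record supplies a label and indices into many tables. The reduction first draws the tasks, and then draws tables of secrets whose holes those tasks avoid. Planted records use the same indices, so their keys cover every task. The keys of other records are slightly biased toward the sampled tasks. Lemmas 2.1 and 4.2 hide this bias among decoy models. The output then looks like a sample from a distribution to which Proposition 3.1 applies. See Appendix D for the full proof.

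At $\varepsilon=0$, Theorem 5.1 and Proposition 2.1 determine the exponent of $k$: it is three for efficient selectors and at most one for exhaustive search.

The construction also applies to online selection, where an ensemble is chosen before each task and the full vector is revealed afterwards. Efficient algorithms have $(1-1/e)$-regret $O(\sqrt{kT\log m})$ over $T$ tasks (Streeter & Golovin, 2008; Harvey et al., 2020). The next result gives a matching high-probability lower bound at nearly cubic horizons.

**Corollary 5.1.** *Assume Hypothesis 1. Fix $\gamma\in(0,1)$ and an online algorithm with running time polynomial in $m$ and $T$. For every large power of two $k$ and infinitely many $m$, there is a sequence of $T=\Omega_\gamma(k^{3-\gamma}\log m)$ tasks, all solved by one ensemble, on which the algorithm solves fewer than $(1-1/e)T-\Omega_\gamma(\sqrt{kT\log m})$ tasks with probability greater than $1/4$.*

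## 6 Lower bounds without the new hypothesis

A statistic has *degree at most $t$* if it is a sum of arbitrary functions, each of which reads the outcomes of at most $t$ models on all tasks. This is the coordinate degree of Hopkins (2018), with one coordinate per model. It includes sums of pairwise or $t$-wise diversity scores. By Lemma 2.2, selection is at least as hard as the testing problem below.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$ and $t\ge1$. For every large power of two $k$ and every $\varepsilon\in[0,\varepsilon_\gamma]$, there are distributions $\mathcal M_1,\mathcal M_0$ on outcome matrices, along a sequence $m\to\infty$, with at least $c_\gamma k\log m\cdot\min\{\varepsilon^{-2},k^{2-\gamma}\}$ tasks, such that:*

1. *Each is within $o(1)$ in total variation of independent tasks from a random $P$. With probability $1-o(1)$, $\mathrm{OPT}_k=1$ for $\mathcal M_1$ and $\mathrm{OPT}_k<1-1/e-\varepsilon$ for $\mathcal M_0$.*
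2. *Every statistic $f$ of degree at most $t$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.*

A polynomial gap for all efficient selectors already follows from planted clique.

**Theorem 6.2.** *Assume Hypothesis 2. For every efficient selector there is $c>0$ such that, for every large power of two $k$ and every rational $\varepsilon\in[0,1/48]$,*
$$n(m,k,\varepsilon)\ge c\,k\log m\cdot\min\{\varepsilon^{-1},k/\log k\}$$
*for infinitely many $m$, even if the selector need only succeed when $\mathrm{OPT}_k=1$.*

*Proof sketch.* For Theorem 6.1, each model produced by our reduction depends on one record, and few records are uninformative. For Theorem 6.2, the small cliques of a random graph form a sparse agreement system, and independent failures replace the construction of Section 4. See Appendix E for the full proofs.

## 7 Conclusions and future work

Under Hypothesis 1, empirical greedy uses essentially as few tasks as any efficient selector in the worst case, and the $1-1/e$ guarantee has a cubic sample cost. Under the Strongish Planted Clique Hypothesis, the cost is at least nearly quadratic. Our hard pools have $m$ much larger than $k$, so the bounds do not cover pools of size polynomial in $k$. The main open problem is to derive the cubic bound from an established assumption. It would also be interesting to remove the factor $k^\gamma$.

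## References

Anonymous. Information-theoretic query complexity for LLM ensemble selection. Under review at *ICLR*, 2027.

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. *STOC*, 2017.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. *FOCS*, 2025.

A. Bogdanov, P. Kothari, and A. Rosen. Public-key encryption, local pseudorandom generators, and the low-degree method. *TCC*, 2023.

C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

V. Bosshard and B. Gärtner. Pseudo unique sink orientations. arXiv preprint, 2017.

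M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6), 1998.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

N. Gilboa and Y. Ishai. Distributed point functions and their applications. *EUROCRYPT*, 2014.

N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.

S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

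G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1), 1979.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020.

P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

## A Omitted proofs for Section 2

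*Proof of Proposition 2.1.* Take $n$ tasks and put $\Delta:=\sqrt{(k\log m+\log8)/(2n)}$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every size-$k$ ensemble has empirical coverage within $\Delta$ of its true coverage. The empirical maximizer then has coverage at least $\mathrm{OPT}_k-2\Delta$, so $\Delta\le1/400$ suffices.

Greedy has coverage at least $\alpha_k\mathrm{OPT}_k-2\Delta$, where
$$\alpha_k=1-(1-1/k)^k\ge1-e^{-1-1/(2k)}\ge1-1/e+1/(9k).$$
Hence $4\Delta\le\varepsilon+1/(9k)$ suffices. ∎

*Proof of Lemma 2.1.* Under $Q^M$, the likelihood ratio is the average of $M$ independent copies of $dQ'/dQ$. Its variance is $\chi^2(Q'\|Q)/M$. Apply Cauchy–Schwarz. ∎

*Proof of Lemma 2.2.* Run the selector on the first $n_*$ vectors. Accept if its ensemble covers at least a $1-1/e-3\zeta/2$ fraction of the other $n_*$. By Hoeffding's inequality, this fraction estimates true coverage to within $o(1)$. The acceptance probability is therefore at least $3/4-o(1)$ on planted inputs and $o(1)$ on null inputs. ∎

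## B Omitted proofs for Section 3

*Proof of Proposition 3.1.* Fix an ensemble of $k$ models and put $k':=k/R$.

**The miss probability for a fixed tree.** Condition on the tree and on the set of active members, and let $w$ be their number. For a class $\nu$ at a node of height greater than $d$, count its active members in each child, and let $\kappa(\nu)$ be the smaller count. Let $X_h$ be the sum of $\kappa(\nu)$ over all classes at height $h$. We claim that
$$\Pr[\text{miss}]\ge(1-1/k')^w-\frac1{k'}\sum_{h>d}2^{d-h}X_h.\tag{1}$$

The classes with active members form a tree under inclusion. The root has only one class, because $s<k$. Consider such a class $\nu$ at height $d+i$, with $w(\nu)$ active members. Let $M(\nu)$ be the probability that none of them passes all its coins at heights $d+1,\dots,d+i$. We prove by induction that
$$M(\nu)\ge(1-2^{-i})^{w(\nu)}-2^{-i}\sum_{\nu'}2^{-i'}\kappa(\nu'),\tag{2}$$
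where $\nu'$ ranges over $\nu$ and its descendants, at heights $d+i'$ with $i'\ge1$. For $i=0$, both sides are zero.

For $i\ge1$, distinct child classes use disjoint coins. Thus $M(\nu)$ is the average of two products, one over the left child classes and one over the right. For numbers $M_j,A_j\in[0,1]$ and $e_j\ge0$, the bounds $M_j\ge A_j-e_j$ imply $\prod M_j\ge\prod A_j-\sum e_j$. The inherited errors are therefore summed and halved.

Put $p:=2^{1-i}$, and let the two counts be $\kappa$ and $\kappa+r$. The main terms satisfy
$$\frac{(1-p)^\kappa+(1-p)^{\kappa+r}}2\ge(1-p)^\kappa(1-p/2)^r\ge(1-p/2)^{2\kappa+r}-\kappa4^{-i}.$$
The first inequality is convexity of $y\mapsto y^r$. The second uses $(1-p/2)^2-(1-p)=4^{-i}$. This proves (2), which at the root is (1).

**The number of meetings.** We show that
$$\mathbb EX_h\le2\Lambda^22^h.\tag{3}$$
Put $j:=2^h\ge2$. If $j>s$, then $X_h\le k\le\Lambda j$. Otherwise put $J:=s/j$.

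Let $A$ be a set of labels, and let $a\in A$ belong to slot $u$. Say that $a$ is *matched at* $g\ni u$ if a label of $A$ from another slot of $g$ has the same class at $g$. Let $\delta(a,A)$ be the probability of this event for a uniform $j$-set $g\ni u$.

Suppose $\delta:=\delta(a,A)\ge2\Lambda/J$. Choose a uniform block of $a$, with scope $T$. Then choose uniformly $J$ disjoint $(j-1)$-subsets of $T\setminus\{u\}$, and add $u$ to each. Let $Y$ count the resulting sets at which $a$ is matched. We have $\mathbb EY=J\delta\ge2\Lambda$.

Any two of the chosen subsets form a uniform edge of the Kneser graph on $(j-1)$-subsets of $[k]\setminus\{u\}$. Its nontrivial normalized eigenvalues have absolute value at most $(j-1)/(k-j)$ (Lovász, 1979). Since $J(j-1)\le s\le k-j$,
$$\mathrm{Var}\,Y\le J\delta+J^2\delta\,\frac{j-1}{k-j}\le2J\delta.$$
Chebyshev's inequality gives $\Pr[Y<\Lambda]\le4/\Lambda\le1/4$. When $Y\ge\Lambda$, labels from at least $\Lambda$ different slots share the value of $a$ on the chosen block. Hence at least three quarters of the values of $a$ are popular in $A$.

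By sparsity, every nonempty set $A$ of at most $k$ labels therefore contains a label with $\delta(a,A)<2\Lambda/J=2\Lambda^2j/k$. Remove such labels one at a time from the labels carried by the ensemble, and reverse the order of removal. In the resulting order, each label is matched by an earlier one with probability at most $2\Lambda^2j/k$.

Now $X_h$ counts disjoint pairs of models from different slots that share a class at height $h$. Charge each pair to the model with the later label. The height-$h$ ancestor of a slot is a uniform $j$-set containing it. Summing over the $k$ models proves (3).

**Conclusion.** We have $\mathbb Ew\le k'(1-\eta/2)$. Jensen's inequality and $(1-1/k')^{k'-1}\ge1/e$ give
$$\mathbb E(1-1/k')^w\ge e^{-1}(1-1/k')(1+\eta/2)\ge1/e+\eta/6-R/k.$$
By (3), the last term of (1) has expectation at most $2\Lambda^2R^2\log_2k/k$. Combining these bounds proves the proposition. ∎

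## C Omitted proofs for Section 4

*Proof of Lemma 4.1.* For $\beta\in\{0,1\}$, let $\varphi_j(\beta):=\mathbf 1\{z_j\in S_j^\beta\}$. This map is constant if $z_j\ne x_j$, and is the identity otherwise. Role $b$ accepts exactly when $b_j=\varphi_{j+1}(b_{j+1})$ for $j<d$ and $b_d=1-\varphi_1(b_1)$.

Accepting roles therefore correspond bijectively to fixed points of
$$\beta\mapsto1-\varphi_1(\varphi_2(\cdots\varphi_d(\beta))).$$
If $z\ne x$, this map is constant and has one fixed point. If $z=x$, it is negation and has none.

A key accepts a product set whose side lengths depend only on $b$. This defines $\mu_b$, and the first assertion gives $\sum_b\mu_b=1-\eta$. ∎

*Proof of Lemma 4.2.* Given a key $K$ of role $b$, the hole is uniform on a box $\mathcal B(K)$. Its $j$-th side is $[q]\setminus K_j$ if $b_j=0$, and $K_j$ otherwise. Every side has size $(q+1)/2$, so $|\mathcal B(K)|\ge1/(R\eta)$.

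Let $f$ and $f_K$ be the fractions of $Z$ and of $\mathcal B(K)$ that $W$ does not visit. By Bayes' rule, the conditional law $Q_b^W$ of the key has density $f_K/f$ with respect to $Q_b$.

The marginal law of $W$ is invariant under permutations of $Z$. Given $f$, the unvisited set is thus uniform among sets of its size. For each fixed $K$, the hypergeometric variance bound gives $\mathbb E[(f_K-f)^2\mid f]\le R\eta f$. Hence
$$\mathbb E\,\chi^2(Q_b^W\|Q_b)\le R\eta\,\mathbb E[1/f].$$

Given $J=j$, a particular list has probability $f\cdot(q^d-1)^{-j}$. Summing over lists gives $\mathbb E[1/f\mid J=j]\le(1-\eta)^{-j}$. Since $\eta\le1/3$,
$$\mathbb E[1/f]\le e^{1/(1-\eta)}<5.$$

Finally, there are at most $2^{dq}$ keys, and $Q_b$ is uniform. Replacing $Q_b^W$ by the empirical law of $4^{dq}$ samples increases the expected $\chi^2$ divergence by at most $2^{dq}/4^{dq}\le\eta$. ∎

## D Omitted proofs for Section 5

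### D.1 Proof of Theorem 5.1

**Parameters.** Put $d:=\lceil2/\gamma\rceil$ and $R:=2^d$. The reduction below, followed by the selector, runs in time $O(L^c)$ for an exponent $c$ that depends only on the selector. Let $t$ be supplied by Hypothesis 1 for this $c$. Let $\Lambda\ge\max\{16,10t\}$ be a power of two.

Let $q$ be the largest odd integer with $q^d\le\min\{1/(24\varepsilon),k^{1-\gamma/2}\}$, and put $\eta:=q^{-d}$. Then $\eta\ge24\varepsilon$ and
$$1/\eta\ge3^{-d}\min\{1/(24\varepsilon),k^{1-\gamma/2}\}.\tag{4}$$
If $\varepsilon_\gamma$ is small and $k$ is large, then $s=k/\Lambda>R$ and
$$\eta\le2^{-10}R^{-3},\qquad \eta\ge\frac{36\Lambda^2R^2\log_2k}{k},\qquad dq^{d+1}\le\frac{2k}t.\tag{5}$$
The last inequality holds because $q^{d+1}\le k^{1-\gamma^2/4}$. From now on, these parameters are fixed and $L\to\infty$. Write $\ell:=\log_2L$.

Give each ordered $R$-tuple of distinct slots the same number of *gadgets*. Choose this number so that their total $B$ satisfies
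$$\frac{k\ell}{16R^2\eta}\le B\le\frac{k\ell}{8R^2\eta}.\tag{6}$$
Positions in a tuple are identified with roles. Each slot belongs to $BR/k$ gadgets and has each role equally often.

**The planted agreement instance.** Only $w_s$ and $w_R$ are nonzero.

- With $\beta:=\binom{k-1}{s-1}$, choose $w_s$ so that $4\ell\le\beta w_s\le5\ell$. The strings indexed by $s$-sets form the record's *label*.
- The string indexed by an $R$-set consists of one $2dq$-bit *index* for each gadget on that set.

The labels contribute at most $5\ell/\Lambda\le\ell/(2t)$ to $\omega$. By (5) and (6), the indices contribute at most
$$2dq\,\frac{BR^2}{k^2}\le\frac{dq^{d+1}\ell}{4k}\le\frac{\ell}{2t}.$$
Hypothesis 1 therefore applies.

**Null labels are sparse.** Suppose a set of $j\le k$ labels violates sparsity. Order them arbitrarily. At least half of the occurrences of each popular value repeat an earlier occurrence. Hence at least $3j\beta/8$ label-block pairs repeat an earlier label's value on the same block.

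Expose the values in order. Each specified repetition has conditional probability at most $k2^{-w_s}$. The violation thus has probability at most
$$2^{j\beta}(k2^{-w_s})^{3j\beta/8}=O(L^{-3j/2}).$$
There are at most $(kL)^j$ sets of $j$ labels, so the system is sparse with probability $1-o(1)$.

**The task distributions.** Each record gives rise to $M:=L^5$ models, so $m=kL^6$. Each of these models carries the record's label and one key for every gadget containing its slot. For every gadget $e$ and every possible class $y$ at its tuple, there is a hole $x_{e,y}\in Z$.

Given the labels, keys and holes, a task is generated as follows. Draw a tournament. For each heat, choose one of its gadgets $e$ uniformly. For each class $y$ at that heat, draw a uniform point of $Z\setminus\{x_{e,y}\}$. A model is active if its key for $e$ accepts the point of its class. It succeeds if it is both active and called.

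For a null input, define the random distribution $P_0$ by drawing all keys and holes independently and uniformly.

For a planted input, define $P_1$ in the same way, with one change. Draw an independent secret $\theta_e$ for each gadget. Use its hole as $x_{e,y^*}$, where $y^*$ is the common class of the planted labels at that tuple. One uniformly chosen model of each planted record receives its keys from these secrets.

**Their optimal coverage.** Under $P_1$, the planted labels of exactly one heat are called. Their point avoids their hole, so one of their special models succeeds by Lemma 4.1. Thus $\mathrm{OPT}_k=1$.

Under $P_0$, a model's activity probability is the average, over its $BR/k$ gadgets, of
$$\frac{\mu_b-\eta\,\mathbf 1\{\text{its key accepts the hole of its class}\}}{1-\eta}.$$
These terms are independent. Each has mean $\mu_b$ and range at most $2\eta$, and their means average to $(1-\eta)/R$. By Hoeffding's inequality, (5) and (6), the average exceeds $(1-\eta/2)/R$ with probability at most
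$$\exp\Big(-\frac B{8Rk}\Big)\le e^{-8\ell}\le L^{-8}.$$
Take a union bound over the $m$ models. Proposition 3.1 and (5) then give, with probability $1-o(1)$,
$$\mathrm{OPT}_k\le1-1/e-\eta/12.\tag{7}$$

**The reduction.** The reduction does not know whether its input is planted. It proceeds as follows.

1. Draw a $\mathrm{Poisson}(B/\eta)$ number of tournaments, with their gadget choices and with coins for all possible classes.
2. For each pair $(e,y)$, consider the tasks in which $e$ is chosen and class $y$ is called. Draw a uniform hole, and assign these tasks independent uniform points avoiding it. Call the list of points $W_{e,y}$. Draw a table of secrets conditional on $W_{e,y}$, as in Lemma 4.2.
3. For each record, create one model. Its key for gadget $e$ comes from table $(e,y)$, where $y$ is the record's class, at the entry given by the record's index for $e$. Add $M-1$ models with the same label and independent uniform keys. Shuffle these $M$ models.
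4. Output the success vectors.

Step 4 is well defined because points of uncalled classes do not affect outcomes. Each node has at most $L^5$ possible classes, and there are $O(\log L)$ tasks with high probability. The reduction aborts otherwise. Its running time is therefore polynomial in $L$, with an absolute exponent.

**The output has the required law.** Condition on all labels and on the positions of any planted records. Fix a non-planted record, belonging to slot $u$.

Each task chooses exactly one gadget containing $u$. For a given such gadget $e$, the probability that $e$ is chosen and the record's label is called equals
$$\frac k{BR}\cdot\frac Rk=\frac1B.$$
By Poisson splitting, the lists $W_{e,y}$ used by this record have independent $\mathrm{Poisson}(q^d)$ lengths. These lists and their tables are thus independent copies of the experiment in Lemma 4.2.

The record's indices are independent and uniform. Given steps 1 and 2, its key vector therefore has the product law $\widehat Q$ of the corresponding empirical laws. Let $Q$ be the uniform law on key vectors. Since $1+\chi^2$ is multiplicative over products, Lemma 4.2 and (6) give
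$$\mathbb E\,\chi^2(\widehat Q\|Q)\le(1+6R\eta)^{BR/k}\le e^{3\ell/4}\le L^2.$$

By Lemma 2.1 and Jensen's inequality, we may replace the $M$ shuffled key vectors of this record by independent uniform ones, at a cost of at most $L^{-3/2}$ in total variation. Different non-planted records are conditionally independent given steps 1 and 2 and the planted indices. Replacing all of them costs at most $kL^{-1/2}=o(1)$.

For a null input, all keys are now uniform and independent of the holes and tasks. The output is exactly a sequence of independent tasks from a random $P_0$.

For a planted input, the planted records of a gadget $e$ have the same class $y^*$ and the same index. They therefore read the same table entry $\theta_e$. Given all lists, these entries are independent, and $\theta_e$ has the conditional law of a secret given $W_{e,y^*}$. The joint law is consequently unchanged if we first draw $\theta_e$ from its prior, and then draw $W_{e,y^*}$ avoiding its hole. The output is exactly a sequence of independent tasks from a random $P_1$.

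**Conclusion.** Put $n_*:=\lfloor B/(4\eta)\rfloor$. The reduction produces at least $2n_*$ tasks with probability $1-o(1)$. Keep the first $2n_*$, padding with zero vectors if necessary. By (6) and $\log m\le7\ell$,
$$n_*\ge\frac{k\log m}{500R^2\eta^2}.\tag{8}$$

By (7), Lemma 2.2 applies with $\zeta=\eta/24\ge\varepsilon$. If the selector used at most $n_*$ tasks for all large $L$, it would contradict Hypothesis 1. It therefore uses more for infinitely many $m$. Substituting (4) into (8) proves the theorem. ∎

### D.2 Proof of Corollary 5.1

Use the construction with $\varepsilon=0$, $\zeta=\eta/24$, and $T=2n_*$. Accept if the online algorithm solves at least $(1-1/e-\zeta)T$ tasks. On null inputs, (7) and Azuma's inequality make the acceptance probability $o(1)$. On planted inputs, one ensemble solves every task, except with probability $o(1)$.

Suppose that, for all large $L$, the algorithm met this threshold with probability at least $3/4$ on every sequence solved by one ensemble. The test would then contradict Hypothesis 1. Finally, (8) gives $\zeta T\ge\sqrt{kT\log m}/(384R)$, and (4) and (8) give $T=\Omega_\gamma(k^{3-\gamma}\log m)$. ∎

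## E Omitted proofs for Section 6

### E.1 Proof of Theorem 6.1

**Lemma E.1.** *Suppose $\omega\le(\log_2L)/t$. If $f$ is a sum of functions of at most $t$ records each, then*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|^2\le2^kL^{-1/2}\,\mathrm{Var}_{\rm null}f.$$

*Proof.* Let $\rho$ be the density of $k$ consistent records with respect to $k$ independent uniform records. Write its orthogonal (Efron–Stein) decomposition as $\rho=\sum_{U\subseteq[k]}\rho_U$.

Consistency among the slots in $U$ imposes at most $\binom{|U|}2\omega$ independent bit equalities. For $|U|\le t$, it follows that
$$\|\rho_U\|^2\le\|\mathbb E[\rho\mid\text{records in }U]\|^2\le2^{\binom{|U|}2\omega}\le L^{|U|/2}.$$

The likelihood ratio of the full input averages $\rho$ over the $L^k$ possible planted positions. For each $U$, it has $L^{|U|}$ orthogonal components, each a copy of $L^{-|U|}\rho_U$. Its nonconstant components involving at most $t$ records therefore have total squared norm
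$$\sum_{1\le|U|\le t}L^{-|U|}\|\rho_U\|^2\le2^kL^{-1/2}.$$
Only these components correlate with $f-\mathbb E_{\rm null}f$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 6.1.* Run the reduction of Appendix D.1 with the given $t$. Let $\mathcal M_1$ and $\mathcal M_0$ be its output laws on planted and null inputs. The number of tasks and the first assertion were established there without using Hypothesis 1.

The reduction's randomness is independent of its input. Once that randomness is fixed, each model's outcomes depend on a single record. A statistic of degree at most $t$ thus becomes a function covered by Lemma E.1. Average the resulting inequality over the randomness, using Jensen's inequality and the law of total variance. ∎

### E.2 Proof of Theorem 6.2

We use cliques as labels, following the graph-product reduction and union-bound argument of Manurangsi et al. (2021). Fix powers of two $\Lambda\ge16$ and $k$, with $k$ large.

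**The agreement system.** Split the $N$ vertices into $p$ nearly equal parts. Here $p$ is a multiple of $\binom ks$ with $16\log_2N\le p\le17\log_2N$. The parts are the blocks, and their scopes are distributed evenly over the $s$-sets.

A label of slot $u$ is a clique with one vertex from each part whose scope contains $u$. Each slot has at most $M:=N^{p/\Lambda}$ labels. A planted clique meets every part with probability $1-o(1)$, and then supplies consistent labels.

**Null labels are sparse.** Suppose a set of at most $k$ labels violates sparsity. Let $F$ be the graph on its popular vertices, with two vertices adjacent when they lie in a common label.

Fix a vertex of $F$, and choose labels of $\Lambda$ different slots that contain it. Let $I$ be the set of parts containing a popular vertex of one of these labels. For a uniform part $i$, let $C_i$ be the number of the chosen slots in its scope. Then
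$$\mathbb EC_i^2\le1+\Lambda^2(s/k)^2=2,\qquad \mathbb E[C_i\mathbf 1\{i\in I\}]\ge\Lambda\cdot\frac3{4\Lambda}=\frac34.$$
Cauchy–Schwarz gives $|I|\ge9p/32$. For large $N$, every vertex of $F$ thus has degree at least $|I|-1\ge p/4$.

The graph $F$ is determined by its vertices and by which of the at most $k$ labels contain each vertex. There are at most $(2^kN)^j$ possibilities on $j$ vertices. Each is contained in $G(N,1/2)$ with probability at most $2^{-pj/8}\le N^{-2j}$. Summing over $j\ge1$ shows that the system is sparse with probability $1-o(1)$.

**The reduction.** Use the tournament with $R=1$, and put
$$\eta:=\max\{24\varepsilon,\ 36\Lambda^2\log_2k/k\}\le1/2.$$
Create $M$ models for each label. Each is active independently with probability $1-\eta$ on every task. Add models that never succeed until $m=kM^2$. Output $2n_*$ independent tasks, where $n_*:=\lfloor k\log M/(16\eta)\rfloor$.

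On null inputs, Proposition 3.1 gives $\mathrm{OPT}_k\le1-1/e-\eta/12$ with probability $1-o(1)$.

On planted inputs, fix $k$ consistent labels. Consider the modified distribution in which one uniformly chosen model of each of these labels is always active. This distribution has $\mathrm{OPT}_k=1$.

With probability $1-o(1)$, each chosen label is called on at most $4n_*/k$ tasks. On those tasks, the $\chi^2$ divergence between an always-active model and an ordinary one is at most
$$(1-\eta)^{-4n_*/k}\le e^{8\eta n_*/k}\le\sqrt M.$$
By Lemma 2.1, the reduction's output is within $kM^{-1/4}+o(1)=o(1)$ of a sample from the modified distribution.

Lemma 2.2 now applies with $\zeta=\eta/24$. A selector using at most $n_*$ tasks gives a distinguisher with running time $N^{O(\log N/\Lambda)}$, where the constant in the exponent depends only on the selector. For large enough $\Lambda$, this contradicts Hypothesis 2. Since $n_*\ge k\log m/(50\eta)$ for large $N$, the theorem follows. ∎
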